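# On the Minimax Regret of Bayesian Model Averaging with Log-Concave Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online prediction by Bayesian model averaging when the log-loss has curvature bounded above and the prior is log-concave. We first compute the worst-case regret of every such prior up to a universal constant. It is the Cramér transform of the prior at the comparison point, plus the log-determinant familiar from Gaussian priors. Our main result then determines the smallest regret that a log-concave prior can achieve, for an arbitrary comparison set in $\mathbf R^d$ and an arbitrary family of designs, up to a factor $O(\log^{4/3}d)$. The answer is the Gaussian formula with one more term, a Gaussian width. No independence or symmetry is assumed. The key step is a Bernstein inequality for all log-concave measures, which we deduce from the regret bound by optimizing over the curvature.

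## 1. Bayesian Model Averaging

A forecaster receives outcomes $y_1,\dots,y_n$ one at a time. Before each outcome it announces a density, and it then pays minus the logarithm of that density at the outcome. Given a model $p(y\mid\theta)$ and a prior $\pi$ on $\mathbf R^d$, Bayesian model averaging (BMA) announces the posterior predictive density. Its losses telescope to $-\log\mathbb E_\pi e^{\ell(\theta)}$, where $\ell$ is the log-likelihood of the whole sequence. Its regret against $\theta_0$ is therefore

$$r(\pi,\theta_0)=\ell(\theta_0)-\log\mathbb E_\pi e^{\ell(\theta)}.$$

We assume only a bound $J\succeq0$ on the curvature of the loss, and study

$$R(\pi,J,\theta_0)=\sup\{r(\pi,\theta_0):\ \ell:\mathbf R^d\to\mathbf R\text{ twice differentiable},\ -\nabla^2\ell\preceq J\}.$$

Write $D(JS)=\frac12\log\det(I+JS)$. For a Gaussian prior,

$$R(\mathcal N(b,S),J,\theta_0)=\tfrac12(\theta_0-b)^TS^{-1}(\theta_0-b)+D(JS).\tag{1}$$

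The upper bound goes back to (Kakade & Ng, 2004; Seeger et al., 2008). Equality follows by maximizing over the score in Theorem 7 of (Anonymous, n.d.).

## 2. Overview

The manuscript (Anonymous, n.d.) bounds the regret of a general prior by the integral of a Gaussian density against that prior. It leaves the evaluation of this integral as an open problem. The underlying question is how much can be gained by leaving the Gaussian family.

We answer both questions for log-concave priors. This class includes Laplace, group-lasso and nuclear-norm priors, and uniform distributions on convex bodies.

Fix a nonempty bounded set $A\subset\mathbf R^d$ of comparison points and a nonempty bounded set $\mathcal J$ of curvature matrices. Define

$$R_{\rm lc}(A,\mathcal J)=\inf_{\pi\text{ log-concave}}\ \sup_{\theta_0\in A,\,J\in\mathcal J}R(\pi,J,\theta_0),$$

and define $R_{\rm G}(A,\mathcal J)$ in the same way with Gaussian priors.

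Let $B$ be the Euclidean unit ball, and let $G$ be a standard Gaussian vector, with density $\varphi$. For compact $T$, let $h_T(x)=\max_{v\in T}v^Tx$, and let $w(T)=\mathbb Eh_T(G)$ be its Gaussian width. Set

$$\mathcal C(A,\mathcal J)=\inf\Big\{\sup_{J\in\mathcal J}D(JS)+\frac{\tau^2}2+w(T)\ :\ A\subset b+S^{1/2}(\tau B+T)\Big\},\tag{2}$$

where $b\in\mathbf R^d$, $S\succ0$, $\tau\ge0$, and $T$ is compact and convex.

By (1), the infimum restricted to $T=\{0\}$ is exactly $R_{\rm G}$. Our main result, Theorem 9, says that the unrestricted infimum is $R_{\rm lc}$ up to a polylogarithmic factor. Section 3 evaluates the regret of a given prior. Section 4 derives the Bernstein inequality, Section 5 proves the main result, and Section 6 gives examples.

Earlier work treats particular families. Huggins & Tenenbaum (2015) bound the regret of several hierarchical priors. Agapiou et al. (2021) prove one-sided estimates for shifted small balls under product priors with tails between Gaussian and exponential. Lower bounds on posterior contraction are known for Laplace priors (Castillo et al., 2015) and for all Gaussian priors (Agapiou & Wang, 2024). Mourtada (2023) characterizes the minimax regret of unrestricted forecasters in the Gaussian sequence model. Formula (2) plays the corresponding role for log-concave priors.

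**Conventions and cited facts.** The letters $c,C$ denote positive universal constants, and $|x|_J^2=x^TJx$. Log-concave measures are assumed to have densities. *Isotropic* means mean zero and identity covariance. Under $\theta=b+Ux$ with $U$ invertible, regret is unchanged if $J$ is replaced by $U^TJU$. We often use $D(\alpha JS)\le\alpha D(JS)$ for $\alpha\ge1$.

Let $\pi$ be log-concave with covariance $\Sigma$, and let $\Theta$ be the interior of its support. Put $\Lambda(\lambda)=\log\mathbb E_\pi e^{\lambda^T\theta}$. The *Cramér transform* of $\pi$ is $\Lambda^*(m)=\sup_\lambda\{\lambda^Tm-\Lambda(\lambda)\}$. We use four facts; see (Brazitikos et al., 2014) for background on the first two.

**(F1)** Marginals and convolutions of log-concave measures are log-concave. Integrable log-concave densities decay exponentially, so $\{\Lambda<\infty\}$ is open. Hence each $m\in\Theta$ is the mean of a unique exponential tilt $\pi_m$ (Barndorff-Nielsen, 1978, Chapter 9). With $\lambda=\nabla\Lambda^*(m)$,

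$$d\pi_m=e^{\lambda^T(\theta-m)+\Lambda^*(m)}d\pi,\qquad \mathrm{KL}(\pi_m,\pi)=\Lambda^*(m).\tag{3}$$

We write $\Sigma_m$ for the covariance of $\pi_m$. Outside $\Theta$ we have $\Lambda^*=\infty$.

**(F2)** If $\pi$ is isotropic, Borell's lemma gives $\Lambda(\lambda)\le C|\lambda|^2$ for $|\lambda|\le c$. Consequently $\Lambda^*(m)\le p$ implies $|m|\le C(\sqrt p+p)$.

**(F3)** There is a universal $M\ge1$ such that every isotropic log-concave density on $\mathbf R^k$ is at most $M^k$. This is the slicing theorem (Klartag & Lehec, 2025; Bizeul, 2025).

**(F4)** Let $L\ge1$ be the least constant such that $\mathbb E\|X\|\le L\,\mathbb E\|G\|$ for every isotropic log-concave $X$ in $\mathbf R^d$ and every seminorm. Then $L\le C\psi_d\sqrt{\log(ed)}$, where $\psi_d^2$ is the largest Poincaré constant of such an $X$ (Eldan & Lehec, 2014). Their statement uses a third-moment parameter, which is at most $2\psi_d$. Since $\psi_d\le C\sqrt{\log(ed)}$ (Klartag, 2023), we have $L\le C\log(ed)$.

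The factor in our main result is

$$\Gamma=(L\log(ed))^{2/3}\le C\log^{4/3}(ed).$$

Recent preprints, including arXiv:2610.07728, prove $\psi_d\le C$. This gives $L\le C\sqrt{\log(ed)}$ and $\Gamma\le C\log(ed)$. Our proofs do not depend on that improvement.

## 3. General Regret Bounds

We begin with the analogue of (1).

**Theorem 1.** *There are universal constants $0<c_0\le1\le C_0$ such that the following holds for every log-concave $\pi$ and every $J\succeq0$. For $\theta_0\in\Theta$,*

$$D(c_0J\Sigma_{\theta_0})\le R(\pi,J,\theta_0)-\Lambda^*(\theta_0)\le D(eJ\Sigma_{\theta_0}).\tag{4}$$

*For every $\theta_0\in\mathbf R^d$,*

$$\max\{\Lambda^*(\theta_0),\,D(c_0J\Sigma)\}\le R(\pi,J,\theta_0)\le2\Lambda^*(\theta_0)+D(C_0J\Sigma).\tag{5}$$

Thus the regret is within a universal factor of $\Lambda^*(\theta_0)+D(J\Sigma)$. The same proof evaluates the integral in Theorem 1 of (Anonymous, n.d.), where $y=\theta_0+J^{-1}\nabla\ell(\theta_0)$.

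**Corollary 2.** *Let $\pi$ be log-concave, $J\succ0$ and $y\in\mathbf R^d$. Let $m$ minimize $\Lambda^*(m)+\frac12|m-y|_J^2$. Then, for some $\alpha\in[c_0,e]$,*

$$-\log\mathbb E_\pi e^{-\frac12|\theta-y|_J^2}=\Lambda^*(m)+\tfrac12|m-y|_J^2+D(\alpha J\Sigma_m).$$

### 3.1. Proofs

The inequality in our first lemma is Lemma 5 of (Anonymous, n.d.). We also need the fact that it is attained.

**Lemma 3.** *Put $\phi_s(\theta)=s^T(\theta-m)-\frac12|\theta-m|_J^2$. For every $Q$ with mean $m$ and finite covariance,*

$$R(\pi,J,m)=\sup_s\big\{-\log\mathbb E_\pi e^{\phi_s}\big\}\le\mathrm{KL}(Q,\pi)+\tfrac12\operatorname{tr}(J\operatorname{Cov}Q).\tag{6}$$

*If $\pi$ is log-concave and $m\in\Theta$, equality holds for a log-concave $Q$ of the form $dQ=e^{\phi_s+R(\pi,J,m)}d\pi$.*

*Proof.* Taylor's theorem gives $\ell(\theta)-\ell(m)\ge\phi_s(\theta)$ with $s=\nabla\ell(m)$. Each $\phi_s$ is itself an admissible $\ell$, so the identity in (6) follows. The inequality is the Gibbs inequality $-\log\mathbb E_\pi e^{\phi_s}\le\mathrm{KL}(Q,\pi)-\mathbb E_Q\phi_s$.

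For the last claim, apply (F1) to the log-concave measure proportional to $e^{\phi_0}\pi$. It gives an $s$ for which $Q\propto e^{\phi_s}\pi$ has mean $m$. The Gibbs inequality is an equality for this pair. □

In particular, $R$ is increasing in $J$, and $R(\pi,0,m)=\Lambda^*(m)$.

**Lemma 4.** *Let $\nu$ be log-concave with mean $m$ and covariance $S$, and let $c_0=1/(12M^2)$. For all $y$ and all $J\succeq0$,*

$$-\log\mathbb E_\nu e^{-\frac12|\theta-y|_J^2}\ge D(c_0JS),\qquad R(\nu,J,m)\le D(eJS).$$

*Proof of the lower bound.* Choose coordinates in which $y=0$, $S=I$ and $J=\operatorname{diag}(a_i)$. Put $g_i(x)=e^{-a_ix^2/2}$ and $u=1/(2M)$. Then

$$\prod_ig_i(\theta_i)\le\prod_i\big[g_i(u)+(g_i(\theta_i)-g_i(u))_+\big].$$

Expand the right side. A term involving $k$ coordinates is integrated against a marginal density that is at most $M^k$, by (F3). Recombining the terms gives

$$\mathbb E_\nu\prod_ig_i(\theta_i)\le\prod_i\Big[g_i(u)+M\int_{-u}^u(g_i(x)-g_i(u))\,dx\Big]=\prod_i\frac1u\int_0^ug_i(x)\,dx.$$

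Since $g_i(x)\le(1+a_ix^2/3)^{-3/2}$, the $i$th factor is at most $(1+a_iu^2/3)^{-1/2}=(1+c_0a_i)^{-1/2}$.

*Proof of the upper bound.* By monotonicity of $R$ and continuity of $D$, we may assume $J\succ0$. After a change of coordinates, $J=I$. The function $F(y)=-\log\mathbb E_\nu e^{-|\theta-y|^2/2}$ is convex by (F1). Completing the square in (6) gives

$$R(\nu,I,x)=\sup_s\{F(x+s)-|s|^2/2\},$$

so the regret is convex in $x$.

Let $\theta\sim\nu$ be independent of $G$, and let $Y=\theta+G$. Let $Q_Y$ be the conditional law of $\theta$ given $Y$, with mean $\hat\theta$. Since $\mathbb E\hat\theta=m$, Jensen's inequality and (6) give

$$R(\nu,I,m)\le\mathbb ER(\nu,I,\hat\theta)\le\mathbb E\,\mathrm{KL}(Q_Y,\nu)+\tfrac12\mathbb E|\theta-\hat\theta|^2.$$

The first term is the mutual information of $\theta$ and $Y$. It is at most $D(S)$, because Gaussians maximize entropy at a given covariance. Comparison with the best affine estimator bounds the second term by $\frac12\operatorname{tr}S(I+S)^{-1}$. Finally,

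$$\log(1+x)+\frac x{1+x}\le\log(1+ex),$$

which is the inequality $e^v\le1+(e-1)v$ at $v=x/(1+x)\in[0,1]$. □

The last lemma lets us replace the tilted covariance by the prior covariance. Its proof is in Appendix A.

**Lemma 5.** *There is a universal $\kappa\ge1$ such that, for log-concave $\mu,\pi$ with covariances $S,\Sigma$ and for every $J\succeq0$,*

$$D(JS)\le D(\kappa J\Sigma)+\mathrm{KL}(\mu,\pi).$$

*Proof of Theorem 1.* Substitute (3) in (6) and translate $s$. This gives

$$R(\pi,J,\theta_0)=\Lambda^*(\theta_0)+R(\pi_{\theta_0},J,\theta_0).$$

Now (4) follows from Lemma 4, with $s=0$ for the lower bound. The upper bound in (5) follows from (4) and Lemma 5, with $C_0=e\kappa$. It is trivial outside $\Theta$. For the lower bound in (5), monotonicity in $J$ gives $R\ge\Lambda^*(\theta_0)$. Taking $s=0$ in (6) and applying Lemma 4 to $\pi$ gives $R\ge D(c_0J\Sigma)$. □

*Proof of Corollary 2.* The objective is lower semicontinuous and coercive. Its minimizer therefore exists, lies in $\Theta$, and satisfies $\nabla\Lambda^*(m)=J(y-m)$. By (3),

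$$\mathbb E_\pi e^{-\frac12|\theta-y|_J^2}=e^{-\Lambda^*(m)-\frac12|m-y|_J^2}\ \mathbb E_{\pi_m}e^{-\frac12|\theta-m|_J^2}.$$

By (6) and Lemma 4, minus the logarithm of the last expectation lies between $D(c_0J\Sigma_m)$ and $D(eJ\Sigma_m)$. □

### Discussion

Corollary 2 is a non-asymptotic saddlepoint approximation in the sense of (Daniels, 1954). Covariances of tilts are an established tool in work on slicing (Klartag & Milman, 2012). The lower bound in Lemma 4 is a form of the small-ball estimates associated with slicing (Bizeul, 2025; Brazitikos & Milman, 2026).

The supremum over $s$ in (6) cannot be replaced by its value at $s=0$, as Theorem 6 of (Anonymous, n.d.) asserts. For $\pi=\mathcal N(0,1)$ and $J=1$, that value is $\frac12\log2+\theta_0^2/4$, whereas (1) equals $\frac12\log2+\theta_0^2/2$. The measure used in that proof need not have mean $\theta_0$.

## 4. A Bernstein Inequality for Log-Concave Priors

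Theorem 1 reduces the choice of a prior to a geometric question: how large can the sets $K_p=\{\Lambda^*\le p\}$ be at a given covariance?

**Theorem 6.** *Let $\pi$ be isotropic and log-concave. There is a symmetric convex body $T$ with $w(T)\le CL\log(ed)$ such that*

$$K_p\subset CL\sqrt p\,B+pT\qquad\text{for every }p\ge0.\tag{7}$$

*Consequently,*

$$\log\mathbb E_\pi e^{\lambda^T\theta}\le CL^2|\lambda|^2\qquad\text{whenever }h_T(\lambda)\le\tfrac12.\tag{8}$$

For independent Laplace coordinates, the classical Bernstein inequality has this form. There $T$ is a multiple of the $\ell_1$ ball, whose width is of order $\sqrt{\log(ed)}$. For a general $\pi$, (F2) supplies only $T=CB$, whose width is of order $\sqrt d$.

We use two lemmas. The first says that the mean of a log-concave measure can be moved, at nearly the smallest possible cost, with at most a constant-factor increase of variance in every direction. The tilt $\pi_m$ does not have this property. For a Laplace prior on the line, its variance grows like $m^2$.

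**Lemma 7.** *Let $\pi$ be isotropic and log-concave, and let $m\in\Theta$. There is a log-concave $Q$ with mean $m$ such that*

$$\operatorname{Cov}Q\preceq2C_0I,\qquad\mathrm{KL}(Q,\pi)\le3\Lambda^*(m).$$

*Proof.* Write $p=\Lambda^*(m)$ and $R(J)=R(\pi,J,m)$. On the cone $J\succeq0$, consider

$$\Phi(J)=R(J)-C_0\operatorname{tr}J.$$

By Lemma 3, $\Phi$ is an infimum of affine functions, so it is upper semicontinuous. By (5),

$$R(J)\le2p+\tfrac12C_0\operatorname{tr}J.\tag{9}$$

Hence $\Phi(J)\le2p-\frac12C_0\operatorname{tr}J$, while $\Phi(0)=p$. It follows that $\Phi$ has a maximizer $J_*$, and that $C_0\operatorname{tr}J_*\le2p$. Substituting in (9) gives $R(J_*)\le3p$.

Let $Q$ attain equality in Lemma 3 at $J_*$. It is log-concave, has mean $m$, and satisfies $\mathrm{KL}(Q,\pi)\le R(J_*)\le3p$.

Fix a unit vector $u$ and $t>0$. In the supremum (6) for $J_*+tuu^T$, use the vector $s$ that defines $Q$. Together with the maximality of $J_*$, this gives

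$$-\log\mathbb E_Qe^{-\frac t2(u^T(\theta-m))^2}\le R(J_*+tuu^T)-R(J_*)\le C_0t.$$

Divide by $t$ and let $t\downarrow0$. We obtain $u^T(\operatorname{Cov}Q)u\le2C_0$. □

**Lemma 8.** *Let $\pi$ be isotropic and log-concave, and let $p\ge1$. Then $K_p$ is covered by at most $e^{8p}$ Euclidean balls of radius $CL\sqrt p$.*

*Proof.* Put $N=\lceil e^{8p}\rceil$ and $\delta=2L\sqrt{2C_0\log N}\le CL\sqrt p$. Suppose that $m_1,\dots,m_N\in K_p$ have pairwise distances greater than $4\delta$. Define the seminorm

$$\|x\|=\max_{i\ne j}\frac{(m_i-m_j)^Tx}{|m_i-m_j|}.$$

Then $\|m_i-m_j\|>4\delta$ for $i\ne j$, so the sets $E_i=\{x:\|x-m_i\|\le2\delta\}$ are disjoint.

Let $Q_i$ be given by Lemma 7 at $m_i$, and let $S_i$ be its covariance. By (F4) and the usual bound on a maximum of $N^2$ Gaussian variables,

$$\mathbb E_{Q_i}\|\theta-m_i\|\le L\,\mathbb E\|S_i^{1/2}G\|\le L\sqrt{2C_0}\sqrt{2\log N^2}=\delta.$$

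Markov's inequality gives $Q_i(E_i)\ge\frac12$. By data processing,

$$3p\ge\mathrm{KL}(Q_i,\pi)\ge\tfrac12\log\frac1{\pi(E_i)}-\log2.$$

Thus $\pi(E_i)\ge e^{-6p}/4$. Disjointness yields $N\le4e^{6p}<e^{8p}$, a contradiction. A maximal subset of $K_p$ with pairwise distances greater than $4\delta$ therefore has at most $e^{8p}$ points, and these are the required centers. □

*Proof of Theorem 6.* Since $\Lambda^*$ is convex and vanishes at $0$, the sets $K_p/p$ decrease as $p$ increases.

Let $k=\lceil\log_2d\rceil$ and $\varepsilon_j=C_1L2^{-j/2}$, where $C_1$ is a sufficiently large universal constant. By Lemma 8, the set $2^{-j}K_{2^j}$ has an $\varepsilon_j$-net $N_j$ with $\log|N_j|\le8\cdot2^j$. By (F2), we may take $N_0=\{0\}$. Define

$$V_j=\{0\}\cup\{\pm(x-x'):x\in N_j,\ x'\in N_{j-1},\ |x-x'|\le3\varepsilon_j\},$$

$$T=\operatorname{conv}V_1+\dots+\operatorname{conv}V_k+\varepsilon_kB.$$

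We have $\log|V_j|\le13\cdot2^j$. Width is additive under Minkowski sums, so

$$w(T)\le\sum_{j=1}^k3\varepsilon_j\sqrt{26\cdot2^j}+\varepsilon_k\sqrt d\le CL\log(ed).$$

For $p<1$, (7) follows from (F2). Let $p\ge1$ and $m\in K_p$. Put $x=m/p$ and $j=\min\{k,\lfloor\log_2p\rfloor\}$. For each $i\le j$ we have $x\in2^{-i}K_{2^i}$, so we can choose $x_i\in N_i$ within $\varepsilon_i$ of $x$. Then $x_0=0$, and $x_i-x_{i-1}\in V_i$ because $\varepsilon_i+\varepsilon_{i-1}\le3\varepsilon_i$.

If $j=k$, it follows that $x\in T$. Otherwise $x_j\in T$ and $2^j>p/2$, so

$$|m-px_j|\le p\varepsilon_j\le C_1L\sqrt{2p}.$$

This proves (7).

Finally, $\Lambda$ is convex and lower semicontinuous, so it is the Legendre transform of $\Lambda^*$. By (7),

$$\Lambda(\lambda)\le\sup_{p\ge0}\{CL\sqrt p\,|\lambda|+p\,h_T(\lambda)-p\},$$

which gives (8). □

### Discussion

For symmetric $\pi$ and $p\ge2$, the set $K_p$ is equivalent to the $L_p$-centroid body (Latała & Wojtaszczyk, 2008). The general covering estimates of (Giannopoulos et al., 2015; Mendelson et al., 2019) reach $e^{Cp}$ balls at a radius of order $\sqrt d$. Lemma 8 reaches this number at a radius of order $L\sqrt p$.

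The counting argument follows Talagrand's proof of the dual Sudakov inequality (Ledoux & Talagrand, 1991, Chapter 3), with Lemma 7 in place of a Gaussian translation. The construction of $T$ is Dudley's chaining.

## 5. With the Best Log-Concave Prior

We can now prove the main result.

**Theorem 9.** *For all nonempty bounded $A$ and $\mathcal J$,*

$$R_{\rm lc}(A,\mathcal J)\le\mathcal C(A,\mathcal J)\le C\,\Gamma\,R_{\rm lc}(A,\mathcal J).$$

*Proof.* For the first inequality, let $(b,S,\tau,T)$ be feasible in (2). Let $\pi$ be the law of $b+S^{1/2}x$, where $x$ has density

$$Z^{-1}\max_{v\in T}\varphi(x-v)\ \propto\ e^{-\operatorname{dist}(x,T)^2/2}.$$

This density is log-concave. Its normalizer $Z$ is the Wills functional, which satisfies $Z\le e^{w(T)}$ (McMullen, 1991; Vitale, 1996).

Write $\theta_0\in A$ as $b+S^{1/2}(u+v)$ with $|u|\le\tau$ and $v\in T$. As measures, $\pi\ge e^{-w(T)}\mathcal N(b+S^{1/2}v,S)$. Hence (1) gives

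$$R(\pi,J,\theta_0)\le w(T)+\tau^2/2+D(JS).$$

For the second inequality, let $\pi$ be log-concave with mean $b$ and covariance $\Sigma$. Suppose its regret is at most $\rho$ on $A\times\mathcal J$. By (5),

$$\sup_{\theta_0\in A}\Lambda^*(\theta_0)\le\rho,\qquad\sup_{J\in\mathcal J}D(c_0J\Sigma)\le\rho.\tag{10}$$

Apply Theorem 6 to the isotropic image of $\pi$. We get

$$A\subset b+\Sigma^{1/2}(CL\sqrt\rho\,B+\rho T),\qquad w(T)\le C\Gamma^{3/2}.$$

Thus $S=\Gamma\Sigma$, $\tau=CL\sqrt{\rho/\Gamma}$ and the set $\rho T/\sqrt\Gamma$ are feasible in (2). The objective is at most

$$\frac{\Gamma\rho}{c_0}+\frac{CL^2\rho}\Gamma+C\Gamma\rho.$$

Since $L\le C\log(ed)$, we have $L\le C\Gamma$, and the claim follows. □

One family of priors also matches any log-concave prior at all comparison points and curvatures simultaneously. For a symmetric convex body $T$, let $\|\cdot\|_T$ be the norm with unit ball $T$, and put

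$$H_T(x)=\min_v\{\tfrac12|x-v|^2+\|v\|_T\}.$$

In one dimension this is Huber's loss. We call an invertible affine image of the density proportional to $e^{-H_T}$ a *Huber prior*. Such priors are log-concave.

**Theorem 10.** *For every log-concave $\pi$ there is a Huber prior $\pi'$ such that*

$$R(\pi',J,\theta_0)\le C\,\Gamma\,R(\pi,J,\theta_0)+1\qquad\text{for all }J\succeq0\text{ and }\theta_0\in\mathbf R^d.$$

*Proof.* Assume that $\pi$ is isotropic. Take $T$ from Theorem 6, and put $U=T/(7w(T))$ and $U^\circ=\{h_U\le1\}$. Moreau's decomposition gives $H_U(x)=\frac12|x|^2-\frac12\operatorname{dist}(x,U^\circ)^2$. Therefore

$$Z:=\int\max_v\varphi(x-v)e^{-\|v\|_U}\,dx=\mathbb Ee^{\operatorname{dist}(G,U^\circ)^2/2}.$$

By Markov's inequality, $\mathbb P(G\notin U^\circ)\le\frac17<\mathbb P(G_1>1)$. The Gaussian isoperimetric inequality then gives

$$\mathbb P(\operatorname{dist}(G,U^\circ)>t)\le\mathbb P(G_1>1+t)\le\tfrac12e^{-(1+t)^2/2}.$$

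Integrating, $Z\le1+\frac12\int_0^\infty te^{-t-1/2}\,dt<2$.

Let $\pi'$ be the law of $\sqrt\Gamma\,x$, where $x$ has density proportional to $e^{-H_U}$. For every $v$,

$$\pi'\ge\tfrac12e^{-\|v\|_U/\sqrt\Gamma}\,\mathcal N(v,\Gamma I).$$

Suppose $\rho=R(\pi,J,\theta_0)<\infty$. By (5) and (7), $\theta_0=u+v$ with $|u|\le CL\sqrt\rho$ and $\|v\|_U\le7w(T)\rho$. By (1),

$$R(\pi',J,\theta_0)\le\log2+\frac{7w(T)\rho}{\sqrt\Gamma}+\frac{CL^2\rho}\Gamma+D(\Gamma J).$$

As in Theorem 9, each of the last three terms is at most $C\Gamma\rho$. □

The densities in both proofs are normalized maximum likelihood densities of a Gaussian location model, the second with a luckiness penalty (Grünwald, 2007). Here they serve as priors on the parameter.

There is also a dimension-free limit to the gain over Gaussian priors.

**Corollary 11.** *For all $A$ and $\mathcal J$ as above, $R_{\rm G}\le C(R_{\rm lc}+R_{\rm lc}^{3/2})$.*

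*Proof.* By (10) and (F2), $A\subset b+C(\sqrt\rho+\rho)\Sigma^{1/2}B$. By (1) and (10), the prior $\mathcal N(b,(1+\sqrt\rho)\Sigma)$ then has regret at most $C\rho(1+\sqrt\rho)$. □

## 6. Generalized Linear Models

Let $\ell(\theta)=\sum_{t=1}^ng_t(\theta^Tx_t)$, scaled so that $-g_t''\le1$. Suppose the covariates come from a bounded set $\mathcal X$ that spans $\mathbf R^d$, and that $n\ge d$. All our upper bounds apply with

$$\mathcal J=\{X^TX:\ X\text{ has $n$ rows, each in }\mathcal X\}.$$

The lower bounds are already witnessed by Gaussian linear regression, $\ell(\theta)=-\frac12|y-X\theta|^2$. With a design of full rank, the score $X^T(y-X\theta_0)$ takes every value, so the worst-case regret is at least $\Lambda^*(\theta_0)$. With any design, the responses $y=X\theta_0$ force regret at least $D(c_0X^TX\Sigma)$, by Lemma 4. These two facts give (10). Hence Theorem 9 also characterizes the best log-concave prior for online linear regression with adversarial covariates and responses.

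We now evaluate (2) for an orthonormal design and a symmetric comparison set.

**Theorem 12.** *Let $A_0$ be a compact subset of the unit sphere, invariant under a closed subgroup of $O(d)$ that acts irreducibly. Suppose that $A_0$ contains $e^H\ge2$ points at pairwise distances at least $\frac12$, and that $w(A_0)\le\beta\sqrt H$. Let $A=a\operatorname{conv}A_0$ with $0<a\le\sqrt d$, and put*

$$\Psi=\min\{a\sqrt d,\ (a^2Hd)^{1/3}\}.$$

*Then*

$$c\Psi\le\mathcal C(A,\{I\})\le(1+\beta)\Psi,\qquad ca\sqrt d\le R_{\rm G}(A,\{I\})\le a\sqrt d.$$

*Proof.* For the upper bounds, take $b=0$ and $S=\sigma^2I$, so that $D(S)\le d\sigma^2/2$. The choice $T=\{0\}$, $\tau=a/\sigma$, $\sigma^2=a/\sqrt d$ costs at most $a\sqrt d$. The choice $T=A/\sigma$, $\tau=0$, $\sigma^3=a\sqrt H/d$ costs at most $(\frac12+\beta)(a^2Hd)^{1/3}$.

For the lower bounds, let $(b,S,\tau,T)$ be feasible with objective $g$. Since $a\sqrt d\le d$, we may assume $g\le d/8$. At least half of the eigenvalues $s_i$ of $S$ satisfy $\log(1+s_i)\le4g/d$, and hence $s_i\le\sigma^2:=8g/d$. Let $P$ project onto the span of the corresponding eigenvectors, and let $k\ge d/2$ be its rank. Then

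$$PA\subset\sigma\tau B+T_1,\qquad T_1=Pb+PS^{1/2}T.$$

Gaussian comparison gives $w(T_1)\le\sigma w(T)\le\sigma g$.

Let $U$ be a Haar-distributed element of the group. Irreducibility gives $\mathbb E\,U^TPU=(k/d)I$. For $\theta\in A$ we have $U\theta\in A$, so for every $x$,

$$\tfrac kd\,\theta^Tx=\mathbb E\,(PU\theta)^TUx\le\sigma\tau|x|+\mathbb E\,h_{T_1}(Ux).$$

The last term is the support function of a compact convex set $T_2$ with $w(T_2)=w(T_1)$. Thus $(k/d)A\subset\sigma\tau B+T_2$.

If $\sigma\tau\ge a/16$, then $\tau^2\le2g$ gives $g\ge a\sqrt d/64$. Otherwise $T_2$ contains $e^H$ points at pairwise distances at least $a/8$. Sudakov's minoration then gives $\sigma g\ge ca\sqrt H$, that is, $g\ge c(a^2Hd)^{1/3}$. When $T=\{0\}$, the set $T_2$ is a single point, so only the first case can occur. □

### 6.1. Discussion

The table gives orders of magnitude for three norm balls of radius $1\le a\le\sqrt d$. In the first row, $A_0=\{\pm e_i\}$ and the group consists of the signed permutations. In the other rows, $A_0$ consists of the unit rank-one matrices or tensors, the group is generated by $O(q)$ acting on each factor, and $H\asymp q$. In every row $\beta\le C$.

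The last column is $w(A)$. It bounds the regret of the best unrestricted forecaster under the Gaussian likelihood (Mourtada, 2023).

| Comparison set | $R_{\rm G}$ | $\mathcal C$ (within $C\Gamma$ of $R_{\rm lc}$) | $w(A)$ |
|---|---|---|---|
| $\ell_1$ ball in $\mathbf R^d$ | $a\sqrt d$ | $(a^2d\log(ed))^{1/3}$ | $a\sqrt{\log(ed)}$ |
| Nuclear-norm ball, $q\times q$ | $aq$ | $a^{2/3}q$ | $a\sqrt q$ |
| Nuclear-norm ball, $q\times q\times q$ | $aq^{3/2}$ | $a^{2/3}q^{4/3}$ | $a\sqrt q$ |

Log-concave priors can therefore improve polynomially on every Gaussian prior while remaining polynomially worse than the best forecaster.

The first row also tests the sharpness of Section 5. The prior proportional to $e^{-\|\theta\|_1/\sigma}$ has $\Lambda^*(\theta)\le\|\theta\|_1/\sigma$. Taking $\sigma^3=a/d$ in (5) gives $R_{\rm lc}\le C(a^2d)^{1/3}$. It follows that the exponent $3/2$ in Corollary 11 is optimal. It also follows that $\Gamma$ in Theorem 9 cannot be replaced by anything of smaller order than $\log^{1/3}d$.

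## 7. Conclusions

Up to a universal constant, the worst-case regret of a log-concave prior is the sum of its Cramér transform and a log-determinant of its covariance. Because this holds for every curvature matrix, it constrains the Cramér transform itself and yields a Bernstein inequality. As a result, the best log-concave prior for any comparison set is matched, within a factor $C\Gamma$, by an upper envelope of Gaussian densities that share one covariance.

The worst-case ratio $\mathcal C/R_{\rm lc}$ lies between $c\log^{1/3}d$ and $C\Gamma$, and we have not determined its order. The body $T$ in Theorem 6 is built from nets, and we do not claim that it can be found efficiently. Priors that are not log-concave, such as heavy-tailed priors, are outside the scope of these results.

## References

A dimension-free bound on the Poincaré constant of isotropic log-concave measures. Preprint, arXiv:2610.07728, 2026.

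Agapiou, S., Dashti, M., and Helin, T. Rates of contraction of posterior distributions based on $p$-exponential priors. *Bernoulli*, 27, 2021.

Agapiou, S. and Wang, S. Laplace priors and spatial inhomogeneity in Bayesian inverse problems. *Bernoulli*, 30, 2024.

Anonymous. On sequential regret bounds for Bayesian model averaging. Manuscript submitted to ICML, n.d.

Barndorff-Nielsen, O. *Information and Exponential Families in Statistical Theory*. Wiley, 1978.

Bizeul, P. The slicing conjecture via small ball estimates. arXiv:2501.06854, 2025.

Brazitikos, S., Giannopoulos, A., Valettas, P., and Vritsiou, B.-H. *Geometry of Isotropic Convex Bodies*. AMS, 2014.

Brazitikos, S. and Milman, E. Thin-shell implies small-ball deviation via Gaussian tilts. arXiv:2608.20816, 2026.

Castillo, I., Schmidt-Hieber, J., and van der Vaart, A. Bayesian linear regression with sparse priors. *Annals of Statistics*, 43, 2015.

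Daniels, H. E. Saddlepoint approximations in statistics. *Annals of Mathematical Statistics*, 25, 1954.

Eldan, R. and Lehec, J. Bounding the norm of a log-concave vector via thin-shell estimates. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 2116, 2014.

Giannopoulos, A., Stavrakakis, P., Tsolomitis, A., and Vritsiou, B.-H. Geometry of the $L_q$-centroid bodies of an isotropic log-concave measure. *Transactions of the AMS*, 367, 2015.

Grünwald, P. *The Minimum Description Length Principle*. MIT Press, 2007.

Huggins, J. H. and Tenenbaum, J. B. Risk and regret of hierarchical Bayesian learners. In *ICML*, 2015.

Kakade, S. M. and Ng, A. Y. Online bounds for Bayesian algorithms. In *NIPS*, 2004.

Klartag, B. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.

Klartag, B. and Lehec, J. Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geometric and Functional Analysis*, 2025. arXiv:2412.15044.

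Klartag, B. and Milman, E. Centroid bodies and the logarithmic Laplace transform: a unified approach. *Journal of Functional Analysis*, 262, 2012.

Latała, R. and Wojtaszczyk, J. O. On the infimum convolution inequality. *Studia Mathematica*, 189, 2008.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

McMullen, P. Inequalities between intrinsic volumes. *Monatshefte für Mathematik*, 111, 1991.

Mendelson, S., Milman, E., and Paouris, G. Generalized dual Sudakov minoration via dimension-reduction: a program. *Studia Mathematica*, 244, 2019.

Mourtada, J. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.

Seeger, M. W., Kakade, S. M., and Foster, D. P. Information consistency of nonparametric Gaussian process methods. *IEEE Transactions on Information Theory*, 54, 2008.

Vitale, R. A. The Wills functional and Gaussian processes. *Annals of Probability*, 24, 1996.

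## A. Proof of Lemma 5 (Covariance Comparison)

*Proof.* Assume $p=\mathrm{KL}(\mu,\pi)<\infty$. Choose coordinates in which $\Sigma=I$ and $S=\operatorname{diag}(\gamma_i)$. Write $\operatorname{Ent}$ for differential entropy, let $h_0$ be the entropy of $\mathcal N(0,1)$, and set $\kappa=(4Me^{h_0})^2$. Let $E=\{i:\gamma_i>\kappa\}$ and $k=|E|$. We claim that

$$\frac12\sum_{i\in E}\log\frac{\gamma_i}\kappa\le p.\tag{11}$$

We may assume $k\ge1$. Let $g$ and $f$ be the marginal densities of $\mu$ and $\pi$ on the coordinates in $E$. They are log-concave, and $\mathrm{KL}(g,f)\le p$.

The divergence from $g$ to the density proportional to $\sqrt f$ is nonnegative, so

$$\operatorname{Ent}(g)\le\tfrac12\big(\operatorname{Ent}(g)+\mathrm{KL}(g,f)\big)+\log\int\sqrt f.$$

Thus $\operatorname{Ent}(g)\le p+2\log\int\sqrt f$.

Log-concavity gives $\sqrt{f(x)f(z)}\le f((x+z)/2)$. Integrating in $x$ and optimizing over $z$ yields $\int\sqrt f\le2^k\|f\|_\infty^{-1/2}$. Since $f$ has identity covariance, $-\log\|f\|_\infty\le\operatorname{Ent}(f)\le kh_0$. Hence

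$$\operatorname{Ent}(g)\le p+k\log4+kh_0.$$

On the other hand, (F3) gives

$$\operatorname{Ent}(g)\ge-\log\|g\|_\infty\ge\frac12\sum_{i\in E}\log\gamma_i-k\log M.$$

The last two displays prove (11).

Now put $W=\operatorname{diag}(\max\{1,\gamma_i/\kappa\})$. Then $S\preceq\kappa W$ and $W^{-1}\preceq I$, so

$$\det(I+JS)\le\det(I+\kappa JW)=\det W\,\det(W^{-1}+\kappa J)\le\det W\,\det(I+\kappa J).$$

By (11), $\frac12\log\det W\le p$, which completes the proof. □
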